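# The Minimax Regret Exponent of Empirical Bayes Estimation from Censored Samples for Every Class of Hazard Rates Bounded Above and Below

Claude

*Autonomous unpublished manuscript*

ABSTRACT

A survival function or cumulative hazard is to be estimated from $n$ censored observations and $m$ earlier groups. The hazard rates of the groups come from a completely unknown prior on a class $\Lambda$. The class is arbitrary, except that it is uniformly bounded above and away from zero on a finite time window. Censoring is independent, with positive probability of complete follow-up. Earlier groups have at least one more subject than the current one, or order $\log m$ more for the cumulative hazard. Let $p$ be the $L^2$ entropy exponent of the convex hull of $\Lambda$, and let $\alpha_0=2/(2+p)$. We prove the following. (i) For every $0<\alpha<\alpha_0$, a plug-in Bayes estimator has regret at most $\exp(Cn^{1-\alpha})m^{-\alpha}$. (ii) For fixed $n$ and earlier groups of size $O(\log m)$, the exponent $\alpha_0$ is optimal for every class on which the estimand is not constant. (iii) If such a class is convex with entropy $\varepsilon^{-p+o(1)}$, $0<p<\infty$, then $\exp(n^{1-\alpha_0+o(1)})$ groups are necessary and sufficient for regret $o(1/n)$. The main tool is that bounded holomorphic maps between Hilbert spaces do not increase the entropy exponent of a convex hull.

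*Keywords:* Empirical Bayes; Censoring; Minimax regret; Metric entropy; Convex hull; Holomorphic map

## 1. INTRODUCTION

The aim of the empirical Bayes method of Robbins (1956) is to match the Bayes rule without knowing the prior. For a scalar parameter this is now understood quantitatively, and sharp or nearly sharp regret bounds are available in the Poisson and normal models (Polyanskiy and Wu, 2021; Chen and Wu, 2026). When the parameter is a whole survival curve, the prior is a distribution on a function space, and the usual course has been to assume its form.

Korwar and Hollander (1976) took a Dirichlet process prior. Susarla and Van Ryzin (1978) and Phadia (1980) allowed censoring. Hong, Kim and Jung (2001) worked with the beta processes of Hjort (1990), allowed an unknown precision, and proposed an estimator free of the censoring distribution. Two questions remain. First, these priors are determined by one function and at most one number, so the results do not say what it costs to learn a prior of unknown form. Second, they generate discrete lifetimes, and cannot express knowledge such as that the hazard rate is increasing, bathtub-shaped or smooth.

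We allow every prior on a class $\Lambda$ of hazard rates, and ask only that $\Lambda$ be uniformly bounded above and away from zero on a finite window. Censoring is independent and leaves a positive chance of complete follow-up, and the earlier groups are slightly larger than the current one. In this setting we determine the exponent of the minimax regret for every nontrivial $\Lambda$ and every fixed current sample size (Theorems 4.1 and 5.1). It is the minimax exponent for estimating *one* hazard rate from the convex hull of $\Lambda$. For a convex class, therefore, an arbitrary population of hazard rates is no harder to learn, in exponent, than a single member. For convex classes with power-law entropy we also find how many groups are needed before the past becomes useful (Theorem 5.2).

The difficulty is that the law of a group is a mixture of products, which lies in the convex hull of a nonlinear image of $\Lambda$. General bounds for convex hulls of sets of polynomial entropy (Carl, Kyrezi and Pajor, 1999) give no regret exponent better than $1/2$. Better entropy bounds are known for particular tensor products, such as those of monotone functions (Blei, Gao and Li, 2007). Cohen and DeVore (2016) bounded the Kolmogorov widths of holomorphic images, and Li and Zhang (2026) proved that the exponent of the widths is preserved. Widths do not settle our problem, however. For monotone functions they decay like $d^{-1/2}$, which again gives $1/2$, whereas the correct exponent is $2/3$. We prove that, between Hilbert spaces, bounded holomorphic maps do not increase the entropy exponent of the convex hull itself (Theorem 3.2).

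We first fix the geometric notions and state the known results that will be used.

**Definition 1.1.** *For a bounded subset $K$ of a Hilbert space, let $H(\varepsilon,K)$ be the logarithm of the least number of closed balls of radius $\varepsilon$ that cover $K$. The hull exponent of $K$ is*

$$p(K)=\limsup_{\varepsilon\to0}\frac{\log\{1+H(\varepsilon,\operatorname{conv}K)\}}{\log(1/\varepsilon)}\in[0,\infty].$$

*Call $K$ regular if $0<p(K)<\infty$ and $H(\varepsilon,K)=\varepsilon^{-p(K)+o(1)}$.*

For a bounded set in a Euclidean space put $W(K)=\mathrm E\sup_{x\in K}\langle\xi,x\rangle$, where $\xi$ is standard Gaussian. Then $W(\operatorname{conv}K)=W(K)$ and $W(K+K')=W(K)+W(K')$. Complex spaces are treated as real ones when $H$ or $W$ is computed.

**Theorem 1.1.** (See Pisier (1989) and Ledoux and Talagrand (1991).) *There is an absolute constant $C$ such that the following hold.*

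*(a) (Sudakov) $H(\varepsilon,K)\le CW(K)^2/\varepsilon^2$.*

*(b) (Sudakov–Fernique) If $\Psi$ is $L$-Lipschitz on $K$, then $W(\Psi(K))\le L\,W(K)$.*

*(c) (Dudley) $W(K)\le C\int_0^\infty H(\varepsilon,K)^{1/2}d\varepsilon$.*

*(d) (Figiel–Tomczak-Jaegermann, Pisier) For every symmetric convex body $K\subset\mathbf R^d$ there is a positive definite $T$ with $W(TK)\,\mathrm E\|\xi\|_{TK}\le Cd\log(d+1)$. Here $\|\cdot\|_{TK}$ is the norm with unit ball $TK$.*

**Remark 1.1.** For classes of functions from $[0,1]$ to $[B^{-1},B]$, $B>1$, standard entropy estimates (van der Vaart and Wellner, 1996; Guntuboyina and Sen, 2013) give the following values.

| Hazard rates | $p$ | Regret exponent $2/(2+p)$ |
|---|---|---|
| Hölder ball of order $s$ about the constant 1 | $1/s$ | $2s/(2s+1)$ |
| Increasing (or decreasing) | $1$ | $2/3$ |
| Convex | $1/2$ | $4/5$ |
| Bathtub-shaped | $1$ | $2/3$ |
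| One jump from $B^{-1}$ to $B$ at an unknown time | $1$ | $2/3$ |

The first four classes are regular, and the first three are convex. The last has only one parameter, but its closed convex hull contains all increasing hazard rates with these bounds.

Section 2 sets up the decision problem and the estimator. Section 3 contains the results on convex hulls. The regret bound is proved in Section 4 and its optimality in Section 5. Section 6 discusses the scope of the results.

## 2. THE EMPIRICAL BAYES DECISION PROBLEM

For a hazard rate $\lambda$ on $[0,1]$ write

$$A_\lambda(t)=\int_0^t\lambda(u)\,du,\qquad S_\lambda=e^{-A_\lambda},\qquad f_\lambda=\lambda S_\lambda .$$

Let $\lambda_1,\dots,\lambda_{m+1}$ be iid from an unknown prior $\Pi$ on $\Lambda$. Given these, the lifetimes $X_{ji}$, $1\le i\le n_j$, are independent, and $X_{ji}$ has hazard rate $\lambda_j$ on $[0,1]$. The censoring times $Y_{ji}$ are iid $G$ and independent of everything else. We observe $Z_{ji}=(T_{ji},\delta_{ji})$, where $T_{ji}=\min(X_{ji},Y_{ji})$ and $\delta_{ji}=I(X_{ji}\le Y_{ji})$.

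The current group has size $n=n_{m+1}\ge1$ and data $\underline Z$. The estimand is $\theta_{\lambda_{m+1}}$, where $\theta$ stands for $S$ or $A$. We assume:

**(C1)** $\Lambda$ is a nonempty Borel subset of $L^2[0,1]$, and $B^{-1}\le\lambda\le B$ for all $\lambda\in\Lambda$.

**(C2)** $G$ is a distribution on $[0,1]$ with $G\{1\}\ge g>0$.

**(C3)** $n_j\ge k$ for all $j\le m$, where, with $\rho=1-ge^{-B}$,

$$k=n+1\ \text{ if }\theta=S,\qquad k=n+1+\Big\lceil\frac{\log m}{\log(1/\rho)}\Big\rceil\ \text{ if }\theta=A .$$

Throughout, $p=p(\Lambda)$ and $\alpha_0=2/(2+p)$. The letters $c,C$ denote positive constants that may change from line to line.

**Remark 2.1.** Condition (C3) reflects the obstruction found by Robbins (1956) in the binomial model; see Li and Yang (2026) for a quantitative form. Along a segment of densities $(1-\tau)f_0+\tau f_1$, the law of a group of size $k$ depends only on the first $k$ moments of $\tau$. The Bayes estimator of $S$ involves the moment of order $n+1$, and that of $A$ involves all moments.

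One observation has density $\ell_\lambda(t,1)=f_\lambda(t)$, $\ell_\lambda(t,0)=S_\lambda(t)$ with respect to the measure

$$\mu_G(dt,1)=G[t,1]\,dt,\qquad\mu_G(dt,0)=G(dt).$$

We use jointly measurable versions. By (C1), $c\le\ell_\lambda\le C$. Let $P_\lambda$ be the law of one observation, and let $P^k_\Pi=\int P_\lambda^{\otimes k}\,\Pi(d\lambda)$. We write $\mathrm{KL}$ for Kullback–Leibler divergence and $h^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$.

The loss is $\|\widehat\theta-\theta\|_w^2=\int(\widehat\theta-\theta)^2dw$, where $w$ is a probability measure on $[0,1]$. The Bayes estimator is

$$\widetilde\theta_\Pi(\underline z)=\frac{\int\theta_\lambda\prod_{i=1}^n\ell_\lambda(z_i)\,\Pi(d\lambda)}{\int\prod_{i=1}^n\ell_\lambda(z_i)\,\Pi(d\lambda)}. \tag{2.1}$$

The regret of an estimator $\widehat\theta$ based on all $m+1$ groups is its risk minus the Bayes risk. By orthogonality it equals

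$$\operatorname{Reg}(\widehat\theta,\Pi)=\mathrm E\|\widehat\theta-\widetilde\theta_\Pi(\underline Z)\|_w^2. \tag{2.2}$$

The minimax regret is $R_{m,n}=\inf_{\widehat\theta}\sup_\Pi\operatorname{Reg}(\widehat\theta,\Pi)$. The supremum is over all priors on $\Lambda$, and the estimators in the infimum may use $G$.

Our procedure fits a prior by maximum likelihood in a finite set $\mathcal Q$, chosen in Section 4, and substitutes it in (2.1):

$$\widehat\Pi\in\arg\max_{Q\in\mathcal Q}\prod_{j=1}^m\int\prod_{i=1}^k\ell_\lambda(Z_{ji})\,Q(d\lambda),\qquad\widehat\theta=\widetilde\theta_{\widehat\Pi}(\underline Z). \tag{2.3}$$

The distribution $G$ does not appear in (2.3). Three lemmas reduce the analysis of this estimator to the choice of $\mathcal Q$.

**Lemma 2.1.** *Each of $\|\ell_\lambda-\ell_{\lambda'}\|^2_{L^2(\mu_G)}$, $h^2(P_\lambda,P_{\lambda'})$ and $\mathrm{KL}(P_\lambda,P_{\lambda'})$ lies between $c\|\lambda-\lambda'\|^2$ and $C\|\lambda-\lambda'\|^2$.*

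**Proof.** The three quantities are comparable because $c\le\ell_\lambda\le C$. The upper bound follows from $\sup|S_\lambda-S_{\lambda'}|\le\|\lambda-\lambda'\|$. For the lower bound use $\lambda=f_\lambda/S_\lambda$ and

$$\sup|S_\lambda-S_{\lambda'}|\le\|f_\lambda-f_{\lambda'}\|\le g^{-1/2}\|\ell_\lambda-\ell_{\lambda'}\|.\qquad\square$$

By this lemma and the entropy characterization of minimax rates (Yang and Barron, 1999), $\alpha_0$ is the minimax exponent for estimating one $\lambda\in\operatorname{conv}\Lambda$ in squared $L^2$ loss. We use this fact only for interpretation.

**Lemma 2.2.** *Let $\Pi,Q$ be priors on $\Lambda$, let $k>n$, and put $h=h(P^k_\Pi,P^k_Q)$. With $C$ depending only on $B$ and $g$,*

$$\mathrm E_\Pi\|\widetilde S_\Pi-\widetilde S_Q\|_w^2\le Ch^2,\qquad\mathrm E_\Pi\|\widetilde A_\Pi-\widetilde A_Q\|_w^2\le C(h^2+\rho^{k-n}).$$

**Proof.** Let $u,v$ be the densities of $P^k_\Pi,P^k_Q$. Split a group into its first $n$ observations $z$ and the remaining ones $z'$. Let $h(z)$ be the Hellinger distance between $u(\cdot|z)$ and $v(\cdot|z)$. We have

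$$\sqrt{u(z)}\big\{\sqrt{u(z'|z)}-\sqrt{v(z'|z)}\big\}=\big\{\sqrt{u(z,z')}-\sqrt{v(z,z')}\big\}+\big\{\sqrt{v(z)}-\sqrt{u(z)}\big\}\sqrt{v(z'|z)}.$$

Each term on the right has $L^2$ norm at most $h$, so $\mathrm E_\Pi h^2(\underline Z)\le4h^2$.

Fix $t$ and put $\eta_i=1-gI(T_i\ge t)/G[t,1]$. Then $0\le\eta_i\le1$ and $\mathrm E_\lambda\eta_i=1-gS_\lambda(t)\le\rho$. Let $D_r,D_r'$ be the posterior means of $(1-gS_\lambda(t))^r$ given $z$, under $\Pi$ and $Q$. Both lie in $[0,\rho^r]$. For $r\le k-n$ they are the conditional means of $\eta_{n+1}\cdots\eta_{n+r}$, and the Cauchy–Schwarz inequality gives

$$|D_r-D'_r|\le2\rho^{r/2}h(z).$$

The case $r=1$ proves the first assertion. For the second, the expansion

$$A_\lambda(t)=\log g+\sum_{r\ge1}\frac{(1-gS_\lambda(t))^r}{r}$$

yields $|\widetilde A_\Pi(t)-\widetilde A_Q(t)|\le Ch(z)+C\rho^{k-n}$. □

The next bound goes back to Barron and Cover (1991); see also Zhang (2006).

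**Lemma 2.3.** *The estimator $\widehat\Pi$ in (2.3) satisfies*

$$\mathrm Eh^2(P^k_\Pi,P^k_{\widehat\Pi})\le\min_{Q\in\mathcal Q}\mathrm{KL}(P^k_\Pi,P^k_Q)+\frac{2\log|\mathcal Q|}{m}.$$

**Proof.** Let $J_Q$ be the likelihood ratio of $Q$ to $\Pi$ for the data used by $\widehat\Pi$, and let $a_Q=1-h^2(P^k_\Pi,P^k_Q)/2$. Then $\mathrm E(J_Q^{1/2}a_Q^{-m})=1$ for each $Q$, so $\mathrm E(J_{\widehat\Pi}^{1/2}a_{\widehat\Pi}^{-m})\le|\mathcal Q|$. By Jensen's inequality,

$$\tfrac12\mathrm E\log J_{\widehat\Pi}-m\,\mathrm E\log a_{\widehat\Pi}\le\log|\mathcal Q|.$$

Now use $h^2\le-2\log a$ and $\mathrm E\log J_{\widehat\Pi}\ge\mathrm E\log J_Q=-m\,\mathrm{KL}(P^k_\Pi,P^k_Q)$. □

## 3. CONVEX HULLS OF HOLOMORPHIC IMAGES AND THEIR ENTROPY

If $K_1,\dots,K_M$ lie in the ball of radius $b$ about the origin, then rounding the mixing weights gives

$$H\Big(2\varepsilon,\operatorname{conv}\bigcup_iK_i\Big)\le\sum_iH(\varepsilon,\operatorname{conv}K_i)+M\log(2+Mb/\varepsilon). \tag{3.1}$$

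Our first lemma supplies an arbitrary convex set with a substitute for a wavelet decomposition. It is essentially due to Milman and Pisier (1987). Li and Linde (1999) used such decompositions for Gaussian small deviations, and Kühn and Linde (2002) used tensor products of finite-rank expansions for fractional Brownian sheets. We include a proof of the form we need.

**Lemma 3.1.** *Let $D$ be a symmetric convex body in a Euclidean space, with $H(\varepsilon,D)\le(a/\varepsilon)^{1/s}$ for all $\varepsilon>0$. The space is an orthogonal sum of subspaces $E_0,E_1,\dots$ such that*

$$\dim E_j\le2^j,\qquad W(\pi_{E_j}D)\le Ca(j+1)2^{-j(s-1/2)}.$$

*Here $\pi_E$ is the orthogonal projection on $E$, and $C$ is absolute.*

**Proof.** Let $d$ be the dimension, and choose $j$ so that $l=2^j\le d<2^{j+1}$. Take $T$ from Theorem 1.1(d), with eigenvalues $t_1\le\dots\le t_d$ and orthonormal eigenvectors $e_1,\dots,e_d$. Put

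$$E_j=\operatorname{span}(e_l,\dots,e_d),\qquad F=\operatorname{span}(e_1,\dots,e_l),\qquad M=\mathrm E\|\xi\|_{TD}.$$

Then $\dim E_j\le2^j$. Theorem 1.1(b) gives $W(\pi_{E_j}D)\le W(TD)/t_l$.

By Jensen's inequality $\mathrm E\|\pi_F\xi\|_{TD}\le M$. Hence $\pi_F\xi$ lies in $2M\,T(D\cap F)$ with probability at least $1/2$. The Gaussian density is at most $(2\pi)^{-l/2}$, so this set has $l$-dimensional volume at least 1.

On the other hand, $D$ is covered by at most $e^l$ balls of radius $al^{-s}$. The volume of $D\cap F$ is therefore at most $(Cal^{-s-1/2})^l$. Comparing the two bounds gives $1/t_l\le CMal^{-s-1/2}$, and so

$$W(\pi_{E_j}D)\le Cal^{-s-1/2}\,d\log(d+1)\le Ca(j+1)2^{-j(s-1/2)}.$$

The projection of $D$ on $E_j^\perp$ is a symmetric convex body of dimension $2^j-1$ with the same entropy bound. Induction finishes the proof. □

We combine this lemma with a Taylor expansion in dyadic blocks, a device used for widths by Cohen and DeVore (2016). Bounding the entropy of a hull by treating a finite-dimensional part separately from a remainder goes back to Ball and Pajor (1990); see also Siegel and Xu (2024). Here the remainder is controlled through its Gaussian width.

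**Theorem 3.1.** *Let $K$ be a bounded subset of a real Hilbert space, and let $p(K)<q<\infty$. There are constants $C_0,C$, depending only on $K$ and $q$, with the following property.*

*Let $K_0\subset K$ be finite, let $N\ge1$, and put $r=C_0N^{-1/q}$. Then $K_0$ has a partition into at most $e^{CN}$ cells $U$, each of diameter at most $r$, such that*

$$H(\varepsilon,\operatorname{conv}\Phi(U))\le e^{CN}\varepsilon^{-q},\qquad\varepsilon>0. \tag{3.2}$$

*Here $\Phi$ is any holomorphic map into a complex Hilbert space that is defined, and satisfies $\|\Phi\|\le1$, on the open ball of radius $2r$ about a point $x_0\in U$ in the complex affine span of $K_0$.*

**Proof.** Only $\varepsilon<1$ needs attention. By Cauchy's estimate, $\Phi$ is $r^{-1}$-Lipschitz on the closed ball of radius $r$ about $x_0$.

Suppose first that $q>2$. Form the cells from a cover by $e^{CN}$ balls of radius $N^{-1/q}$, and take $C_0=2$. Then $H(\varepsilon,\Phi(U))\le CN\varepsilon^{-q}$ for all $\varepsilon$. A maximal $\varepsilon$-separated subset $\mathcal A$ of $\Phi(U)$ has $\log|\mathcal A|\le CN\varepsilon^{-q}$, and Theorem 1.1(c) gives $W(\mathcal A)\le C\sqrt N\varepsilon^{1-q/2}$. By Theorem 1.1(a),

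$$H(2\varepsilon,\operatorname{conv}\Phi(U))\le H(\varepsilon,\operatorname{conv}\mathcal A)\le CN\varepsilon^{-q}.$$

Now let $q\le2$. Choose $1/q<s<s_0<1/p(K)$ and put $\sigma=s-1/2>0$. Since $2/(1+2\sigma)=1/s<q$, we can fix $0<t<\sigma$ and $b>1$ with

$$\frac{2b}{b+2t}<q. \tag{3.3}$$

*Step 1: the blocks.* Let $D=\operatorname{conv}K_0-\operatorname{conv}K_0$. It satisfies $H(\varepsilon,D)\le(a/\varepsilon)^{1/s_0}$ with $a$ independent of $K_0$. Apply Lemma 3.1 in its span. Since $s<s_0$, we obtain $W(\pi_{E_j}D)\le C2^{-j\sigma}$.

Let $j_0=\lceil\log_2N\rceil$. Put $V_0=E_0\oplus\dots\oplus E_{j_0}$ and $V_i=E_{j_0+i}$ for $i\ge1$, and write $\pi_i=\pi_{V_i}$. Then $\dim V_i\le4N2^i$ for all $i$, and

$$W(\pi_iK_0)\le CN^{1/2-s}2^{-i\sigma},\qquad i\ge1.$$

*Step 2: the cells.* Cover $K_0$ by $e^{CN}$ balls of radius $N^{-s}$. For each $i\ge1$, Theorem 1.1(a) covers $\pi_iK_0$ by at most $\exp(N/i^2)$ balls of radius $Ci\,N^{-s}2^{-i\sigma}$. Each of these covers induces a partition of $K_0$. Their common refinement has at most $e^{CN}$ cells.

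Fix a cell $U$ and $x_0\in U$. For all $x\in U$ and $i\ge0$,

$$\|\pi_i(x-x_0)\|\le C(i+1)N^{-s}2^{-i\sigma},\qquad W(\pi_iU)\le CN^{1/2-s}2^{-i\sigma}. \tag{3.4}$$

For $i=0$, the second bound follows from the first and $\dim V_0\le4N$.

For complex $\zeta$ define

$$x(\zeta)=x_0+\sum_{i\ge0}\zeta^{i+1}\pi_i(x-x_0).$$

Since $t<\sigma$ and $s>1/q$, we can choose $C_0\ge2$ so that $\|x(\zeta)-x_0\|\le r$ whenever $|\zeta|\le2^t$. The cells then also have diameter at most $r$. Expand

$$\Phi(x(\zeta))=\sum_{l\ge0}\zeta^l\Phi_l(x).$$

Cauchy's inequality gives $\|\Phi_l(x)\|\le2^{-tl}$. Taking $\zeta=1$, we have for every integer $J\ge1$

$$\Phi(x)=\Psi_1(x)+\Psi_2(x),\qquad\Psi_1=\sum_{l<J}\Phi_l,\qquad\Psi_2=\sum_{l\ge J}\Phi_l .$$

*Step 3: the dimension of $\Psi_1(U)$.* Take an orthonormal basis of each $V_i$, and give the corresponding coordinates of $x-x_0$ the weight $i+1$. The weight of a monomial is the sum of the weights of its factors.

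Substitute $x(\zeta)$, for small $\zeta$, in the Taylor series of $\Phi$ at $x_0$. This shows that $\Phi_l(x)$ is the sum of the terms of weight $l$. Hence $\Psi_1(U)$ lies in the real span of the Taylor coefficients of weight less than $J$. The generating function of the monomials by weight, evaluated at $2^{-b}$, bounds their number by

$$2^{bJ}\prod_{i\ge0}\big(1-2^{-b(i+1)}\big)^{-4N2^i}\le2^{bJ}e^{CN},$$

where we used $b>1$. Since $\|\Psi_1\|\le C$, the volume bound gives

$$H(\varepsilon,\operatorname{conv}\Psi_1(U))\le e^{CN}2^{bJ}\log(C/\varepsilon). \tag{3.5}$$

*Step 4: the Gaussian width of $\Psi_2(U)$.* Put $x^*=x(2^t)$. The blocks are orthogonal, so $\|x(\zeta)-y(\zeta)\|=\|x^*-y^*\|$ for $x,y\in U$ and $|\zeta|=2^t$. Apply Cauchy's inequality to $\Phi(x(\zeta))-\Phi(y(\zeta))$ and sum over $l\ge J$. This yields

$$\|\Psi_2(x)-\Psi_2(y)\|\le C2^{-tJ}r^{-1}\|x^*-y^*\|.$$

By Theorem 1.1(b) and (3.4),

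$$W(\Psi_2(U))\le C2^{-tJ}r^{-1}\sum_i2^{t(i+1)}W(\pi_iU)\le C2^{-tJ}\sqrt N.$$

The convex hull has the same width, so Theorem 1.1(a) gives

$$H(\varepsilon,\operatorname{conv}\Psi_2(U))\le CN2^{-2tJ}\varepsilon^{-2}. \tag{3.6}$$

Let $J$ be the least integer with $2^J\ge\varepsilon^{-2/(b+2t)}$. Adding (3.5) and (3.6), we get

$$H(2\varepsilon,\operatorname{conv}\Phi(U))\le e^{CN}\varepsilon^{-2b/(b+2t)}\log(C/\varepsilon).$$

By (3.3), this implies (3.2). □

**Theorem 3.2.** *Let $K$ be a bounded subset of a real Hilbert space. Let $\Phi$ be a bounded holomorphic map from the $\eta$-neighbourhood of $K$ in the complexified space, for some $\eta>0$, into a complex Hilbert space. Then $p(\Phi(K))\le p(K)$.*

**Proof.** We may suppose that $\|\Phi\|\le1$ and $p(K)<q<\infty$. Fix $N$ in Theorem 3.1 so that $2r\le\eta$. The set $K$ is totally bounded, and $\Phi$ is uniformly continuous on it by Cauchy's estimate. So for each $\varepsilon<1$ there is a finite $K_0\subset K$ whose image is $\varepsilon$-dense in $\Phi(K)$. By (3.1) and (3.2),

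$$H(3\varepsilon,\operatorname{conv}\Phi(K))\le H(2\varepsilon,\operatorname{conv}\Phi(K_0))\le C\varepsilon^{-q},$$

with $C$ independent of $K_0$. Let $q\downarrow p(K)$. □

**Corollary 3.1.** *Under (C1) and (C2), the set $\mathcal L=\{\ell_\lambda:\lambda\in\Lambda\}\subset L^2(\mu_G)$ has hull exponent $p(\Lambda)$.*

**Proof.** Integration is a bounded linear map from complex $L^2[0,1]$ to $C[0,1]$. Hence $\lambda\mapsto\ell_\lambda$ is entire and bounded on bounded sets, and $p(\mathcal L)\le p(\Lambda)$.

Conversely, $\ell\mapsto f=\ell(\cdot,1)$ is bounded and linear by (C2). The map $f\mapsto f/(1-\int_0^\cdot f)$ is bounded and holomorphic on the $(e^{-B}/2)$-neighbourhood of $\{f_\lambda\}$, and it sends $f_\lambda$ to $\lambda$. So $p(\Lambda)\le p(\mathcal L)$. □

## 4. ASYMPTOTIC OPTIMALITY AND ITS RATE

**Theorem 4.1.** (regret bound) *Assume (C1)–(C3), and let $0<\alpha<\alpha_0$. There is a finite set $\mathcal Q$ of finitely supported priors, depending only on $\Lambda,\alpha,m,k$, for which the estimator (2.3) satisfies*

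$$\sup_\Pi\operatorname{Reg}(\widehat\theta,\Pi)\le\exp(Cn^{1-\alpha})\,m^{-\alpha}\qquad\text{for all }m,n\ge1.$$

*The constant $C$ depends only on $\Lambda,B,g,\alpha$.*

The set $\mathcal Q$ comes from the following lemma.

**Lemma 4.1.** *Let $p<q<\infty$. For all $k\ge1$ and $0<\varepsilon\le1$ there is a finite set $\mathcal Q$ of finitely supported priors on $\Lambda$, not depending on $G$, such that*

$$\log|\mathcal Q|\le\exp\big(Ck^{q/(2+q)}\big)\varepsilon^{-q},\qquad\sup_\Pi\min_{Q\in\mathcal Q}\mathrm{KL}(P^k_\Pi,P^k_Q)\le3\varepsilon^2 .$$

*The constant $C$ depends only on $\Lambda,B,q$.*

**Proof.** An observation censored by $G$ is a function of an observation censored at time 1 and an independent variable with law $G$. By the data processing inequality, it suffices to treat $G\{1\}=1$. Write $\mu$ for the corresponding measure $\mu_G$.

For fixed $k$, all mixture densities lie between $c^k$ and $C^k$. Thus $\mathrm{KL}(P^k_\Pi,P^k_Q)$ is Lipschitz in the $L^1$ norm of its first argument, uniformly in $Q$. Since $\mathcal L$ is totally bounded, there is a finite $K_0\subset\mathcal L$ such that moving the mass of any $\Pi$ to nearest points of $K_0$ changes every such divergence by at most $\varepsilon^2$. We may therefore consider only priors on $K_0$.

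Fix $q'\in(p,q)$. By Corollary 3.1, Theorem 3.1 applies to $\mathcal L$ with exponent $q'$. Take $N=k^{q'/(2+q')}$, so that $kr^2=C_0^2N$. Fix a cell $U$ and $\ell_0\in U$. Let $\mathrm E_0$ denote expectation for $k$ independent observations from $\ell_0$, and consider the polynomial map

$$\Phi(\ell)=\prod_{i=1}^k\frac{\ell(z_i)}{\ell_0(z_i)}$$

into the corresponding $L^2$ space.

Every $\ell$ in the complex affine span of $K_0$ has integral 1. So for $\|\ell-\ell_0\|<2r$,

$$\mathrm E_0|\Phi(\ell)|^2=\Big(1+\int\frac{|\ell-\ell_0|^2}{\ell_0}\,d\mu\Big)^k\le e^{CN}.$$

Rescaling $\Phi$ in (3.2), we obtain

$$H(\eta,\operatorname{conv}\Phi(U))\le e^{CN}\eta^{-q'},\qquad\eta>0. \tag{4.1}$$

We next pass from $L^2$ distance to divergence. For $\ell\in U$, the ratio $\ell/\ell_0$ is bounded above and away from zero, and has mean 1 and variance at most $Cr^2$. For each fixed real $a$, Taylor's formula gives

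$$\mathrm E_0\Phi(\ell)^a\le(1+C_ar^2)^k\le e^{C'_aN}.$$

When $a\ge1$ or $a\le0$, Jensen's inequality extends this bound to every $\varphi\in\operatorname{conv}\Phi(U)$. Put $\kappa=1-q'/q$. For $\varphi,\varphi'\in\operatorname{conv}\Phi(U)$, Hölder's inequality gives

$$\begin{aligned}\mathrm E_0\frac{(\varphi-\varphi')^2}{\varphi'}&\le\big\{\mathrm E_0(\varphi-\varphi')^2\big\}^{1-\kappa}\big\{\mathrm E_0(\varphi-\varphi')^2(\varphi')^{-1/\kappa}\big\}^{\kappa}\\&\le e^{CN}\|\varphi-\varphi'\|^{2q'/q}.\end{aligned} \tag{4.2}$$

The last step uses the Cauchy–Schwarz inequality and the moments of orders $4$ and $-2/\kappa$.

The elements of $\operatorname{conv}\Phi(U)$ are the likelihood ratios of the laws $P^k_\Pi$ with $\Pi$ on $U$. The left side of (4.2) is a chi-square divergence, which dominates $\mathrm{KL}$. By (4.1) and (4.2), there is a set $\mathcal Q_U$ of priors on $U$, with $\log|\mathcal Q_U|\le e^{CN}\varepsilon^{-q}$, that approximates every prior on $U$ within divergence $\varepsilon^2$.

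It remains to combine the $M\le e^{CN}$ cells. Write $\Pi=\sum_Uv_U\Pi_U$ with $\Pi_U$ on $U$, and approximate $\Pi_U$ by $Q_U\in\mathcal Q_U$. Put $L=\lceil M/\varepsilon^2\rceil$, and let $v'$ be the probability vector proportional to $(\lceil Lv_U\rceil)_U$. Then $v_U\le(1+\varepsilon^2)v'_U$. For $Q=\sum_Uv'_UQ_U$, the log-sum inequality gives

$$\mathrm{KL}(P^k_\Pi,P^k_Q)\le\mathrm{KL}(v,v')+\sum_Uv_U\,\mathrm{KL}(P^k_{\Pi_U},P^k_{Q_U})\le2\varepsilon^2.$$

The logarithm of the number of possible $Q$ is at most

$$M\log(L+1)+\sum_U\log|\mathcal Q_U|\le e^{CN}\varepsilon^{-q},$$

and $N\le k^{q/(2+q)}$. □

**Proof of Theorem 4.1.** Choose $q>p$ such that $\alpha'=2/(2+q)>\alpha$. Take $\mathcal Q$ from Lemma 4.1 with $\varepsilon^2=m^{-\alpha'}$, so that $\varepsilon^{-q}=m^{1-\alpha'}$. By Lemma 2.3,

$$\mathrm Eh^2(P^k_\Pi,P^k_{\widehat\Pi})\le\exp(Ck^{1-\alpha'})\,m^{-\alpha'}. \tag{4.3}$$

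The current group is independent of $\widehat\Pi$, so Lemma 2.2 applies conditionally on $\widehat\Pi$. For $\theta=S$ we have $k=n+1$, and the theorem follows from (2.2) and (4.3).

For $\theta=A$ we have $\rho^{k-n}\le1/m$ and $k^{1-\alpha'}\le Cn^{1-\alpha}+C(\log m)^{1-\alpha'}$. The theorem follows because $\exp\{C(\log m)^{1-\alpha'}\}=O(m^{\alpha'-\alpha})$. □

## 5. OPTIMALITY OF THE EXPONENTS

For lower bounds we must exclude the case in which there is nothing to estimate.

**(C4)** The curves $A_\lambda$, $\lambda\in\Lambda$, are not all equal in $L^2(w)$.

**Theorem 5.1.** (minimax exponent) *Assume (C1)–(C4). Let $n$ be fixed, and let $\max_{j\le m}n_j=O(\log m)$. Then*

$$\limsup_{m\to\infty}\frac{\log R_{m,n}}{\log m}=-\frac{2}{2+p}.$$

*If $\Lambda$ is regular or $p=0$, then $R_{m,n}=m^{-2/(2+p)+o(1)}$.*

The Nelson–Aalen estimator from the current group alone has risk $O(1/n)$. The next theorem says when earlier groups can bring the regret below that order.

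**Theorem 5.2.** (number of groups) *Assume (C1)–(C4), and let $\Lambda$ be convex and regular. For each $\beta>0$ there is $c>0$ such that, for all large $n$, the following hold.*

*(a) If $\beta<p/(2+p)$ and $m\le\exp(n^\beta)$, then $R_{m,n}\ge c/n$, however large the earlier groups are.*

*(b) If $\beta>p/(2+p)$ and $m\ge\exp(n^\beta)$, then $R_{m,n}\le\exp(-cn^\beta)$.*

Until the proof of Theorem 5.2, constants may depend on $n$. By (C4) there is a unit vector $e\in L^2(w)$ such that $\vartheta(\lambda)=\langle\theta_\lambda,e\rangle_w$ is not constant on $\Lambda$. Let

$$\mathcal B=\{\langle\widetilde\theta_\Pi(\cdot),e\rangle_w:\Pi\text{ a prior on }\Lambda\}\subset L^2(\mu_G^n)$$

be the set of Bayes rules for $\vartheta$. Although $\vartheta$ is a smooth scalar functional, its Bayes rules are nearly as numerous as the mixture densities.

**Lemma 5.1.** *For every $\kappa>0$ there is $C$ such that*

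$$H(C\varepsilon,\operatorname{conv}\mathcal L)\le C\varepsilon^{-\kappa}\{1+H(\varepsilon,\mathcal B)\},\qquad0<\varepsilon<1.$$

**Proof.** Put $L_\lambda=\ell_\lambda^{\otimes n}$, so that $c\le L_\lambda\le C$. Let $2d>0$ be the difference of two values of $\vartheta$. Split $\Lambda$ into finitely many parts on each of which $\vartheta$ varies by at most $\eta$, where $\eta<1$ is chosen below.

Fix a part $\Lambda'$ and a value $\vartheta_1$ taken on it. Choose $\lambda_0\in\Lambda$ such that $d_0=\vartheta(\lambda_0)-\vartheta_1$ satisfies $|d_0|\ge d$. Let $K'=\operatorname{conv}\{L_\lambda:\lambda\in\Lambda'\}$. For a finitely supported prior $\nu$ on $\Lambda'$ put

$$u_\nu=\int L_\lambda\,d\nu\in K',\qquad v_\nu=\int(\vartheta(\lambda)-\vartheta_1)L_\lambda\,d\nu\in\eta\operatorname{conv}(K'\cup-K').$$

Consider the equal mixture of $\nu$ and the point mass at $\lambda_0$. Its Bayes rule is $\vartheta_1+y_\nu$, where

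$$y_\nu=\frac{d_0L_{\lambda_0}+v_\nu}{L_{\lambda_0}+u_\nu}.$$

Since $|v_\nu|\le C\eta$, we have $|y_\nu|\ge c$ for all small $\eta$. Solving for $u_\nu$ gives

$$\|u_\nu-u_{\nu'}\|\le C_1\big(\|y_\nu-y_{\nu'}\|+\|v_\nu-v_{\nu'}\|\big),$$

where $C_1$ does not depend on $\eta$.

Cover the $y_\nu$ and the $v_\nu$ separately by $\varepsilon$-balls, and apply (3.1) to the latter. For all $\varepsilon>0$ this gives

$$H(4C_1\varepsilon,K')\le H(\varepsilon,\mathcal B)+2\log(2+C/\varepsilon)+2H(4C_1\Gamma\varepsilon,K'),\qquad\Gamma=\frac1{8C_1\eta}. \tag{5.1}$$

Take $\eta$ so small that $\Gamma\ge2^{2/\kappa}$, and iterate (5.1). The last term vanishes after $I\le C+\log(1/\varepsilon)/\log\Gamma$ steps, because the radius then exceeds the diameter of $K'$. Since $2^I\le C\varepsilon^{-\kappa/2}$,

$$H(4C_1\varepsilon,K')\le C\varepsilon^{-\kappa}\{1+H(\varepsilon,\mathcal B)\}.$$

Combine the finitely many parts by (3.1). Finally, integration over $z_2,\dots,z_n$ is a bounded linear map that sends $L_\lambda$ to $\ell_\lambda$. □

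**Proof of Theorem 5.1.** The upper bound is Theorem 4.1 when $p<\infty$, and follows from the boundedness of the estimand when $p=\infty$.

For the lower bound, note that $\underline Z$ is independent of the past and has density at least $c$. By (2.2),

$$\operatorname{Reg}(\widehat\theta,\Pi)\ge c\,\mathrm E\big\|\langle\widehat\theta(\text{past},\cdot),e\rangle_w-\langle\widetilde\theta_\Pi(\cdot),e\rangle_w\big\|^2_{L^2(\mu_G^n)}. \tag{5.2}$$

So it suffices to bound the risk of estimating an element of $\mathcal B$ from the past data.

Suppose first that $p=0$. Take two hazard rates with different values of $\vartheta$, and give the first one prior mass $1/2$ or $1/2+m^{-1/2}/4$. The two Bayes rules differ everywhere by at least $cm^{-1/2}$. The two laws of the past have bounded divergence, even if $\lambda_1,\dots,\lambda_m$ are observed. Le Cam's two-point bound gives $R_{m,n}\ge c/m$.

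Now let $p>0$. We follow the method of Yang and Barron (1999). Let $I_m$ be the supremum, over all finite random choices of $\Pi$, of the mutual information between $\Pi$ and the past data. We claim that

$$I_m\le m^{1-\alpha_0+o(1)}. \tag{5.3}$$

Enlarging all earlier groups to size $k_m=\max_{j\le m}n_j$ can only increase $I_m$. If $p=\infty$, Lemma 2.1 gives $I_m\le Cmk_m$, which is (5.3). Otherwise take $q>p$, $\alpha=2/(2+q)$, and $\mathcal Q$ from Lemma 4.1 with group size $k_m$ and $\varepsilon^2=m^{-\alpha}$. Use the average of $(P_Q^{k_m})^{\otimes m}$ over $\mathcal Q$ as a reference law. Then

$$I_m\le\log|\mathcal Q|+3m\varepsilon^2\le\exp(Ck_m^{1-\alpha})\,m^{1-\alpha}=m^{1-\alpha+o(1)}.$$

Letting $q\downarrow p$ proves (5.3).

The $\varepsilon$-packing number of $\mathcal B$ is at least $\exp H(\varepsilon,\mathcal B)$. By (5.2) and Fano's inequality,

$$R_{m,n}\ge c\varepsilon^2\quad\text{whenever}\quad H(\varepsilon,\mathcal B)\ge2(I_m+\log2). \tag{5.4}$$

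Fix $0<p'<p$ and $\beta>1-\alpha_0$. By Corollary 3.1 and Lemma 5.1, $H(\varepsilon,\mathcal B)\ge\varepsilon^{-p'}$ along a sequence $\varepsilon\to0$. Along this sequence put $m=\lfloor\varepsilon^{-p'/\beta}\rfloor$. Then (5.3) and (5.4) give $R_{m,n}\ge cm^{-2\beta/p'}$ for infinitely many $m$. As $p'\uparrow p$ and $\beta\downarrow1-\alpha_0$, the exponent $2\beta/p'$ tends to $\alpha_0$.

If $\Lambda$ is regular, Lemmas 2.1 and 5.1 give $H(\varepsilon,\mathcal B)\ge\varepsilon^{-p'}$ for all small $\varepsilon$. We can then take $\varepsilon=m^{-\beta/p'}$ for every large $m$. □

**Proof of Theorem 5.2.** Part (b) is Theorem 4.1 with $\alpha<\alpha_0$ chosen so that $1-\alpha<\beta$.

For (a), put $\varepsilon=n^{-1/(2+p)}$, $\tau=n^{-1/2}$ and $M=\lceil2\exp(n^\beta)\rceil$. By regularity, $H(\varepsilon,\Lambda)=n^{p/(2+p)+o(1)}$. So for large $n$ the class contains $\varepsilon$-separated points $\nu_1,\dots,\nu_M$. Take $\lambda',\lambda''\in\Lambda$ whose cumulative hazards differ in $L^2(w)$, and define

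$$\lambda_{i,a}=\tfrac12\nu_i+\tfrac12\{(1-a\tau)\lambda'+a\tau\lambda''\},\qquad1\le i\le M,\quad a\in\{0,1\}.$$

These belong to $\Lambda$ by convexity. For $\omega\in\{0,1\}^M$, let $\Pi_\omega$ be uniform on the points $\lambda_{i,\omega_i}$.

Since $\tau=o(\varepsilon)$, the support points of $\Pi_\omega$ are $(\varepsilon/4)$-separated for large $n$. By Lemma 2.1, the Hellinger affinity between the laws of $n$ observations from two of them is at most $\exp(-cn\varepsilon^2)$. Maximum likelihood over the support therefore errs with probability at most $M\exp(-cn^{p/(2+p)})$. Hence the Bayes risk of $\Pi_\omega$ is $o(1/n)$, uniformly in $\omega$.

Now draw $\omega$ uniformly, and reveal the index $i$ of each of the $m+1$ groups. With probability at least $1-m/M\ge1/2$, the current index has not occurred before. On this event $\omega_i$ is a fair coin given the indices and the past.

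By Lemma 2.1, the two possible laws of $\underline Z$ have divergence at most $Cn\tau^2=C$. The two possible estimands are at least $c\tau$ apart in $L^2(w)$, both for $\theta=A$ and for $\theta=S$. By Le Cam's bound, every estimator has average risk at least $c/n$. Subtracting the Bayes risk proves (a). □

## 6. CONCLUDING REMARKS

Under (C1)–(C4), one geometric number of the class gives the exponent of the empirical Bayes regret. The estimator that attains it has the form used by Hong, Kim and Jung (2001): it is the Bayes rule for an estimated prior, and the censoring distribution is not estimated. Our results complement theirs and do not contain them, since beta process paths have jumps and so fall outside (C1).

The covering argument in Lemma 4.1 uses only that the densities are bounded above and away from zero on a finite measure space, together with their hull exponent. The bound (4.3) therefore holds for mixtures of $k$-fold products from any such family of densities, on any sample space.

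We have determined exponents only, and the factors $m^{o(1)}$ are not identified. The procedure searches a very large finite set of priors, and no claim of computational efficiency is made. We do not know whether the characterization extends to hazard rates that may vanish or be unbounded.
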